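# A VAPNIK–CHERVONENKIS THEOREM FOR QUANTILES OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case rate of the uniform Law of Large Numbers over a class of binary functions is determined by its Vapnik–Chervonenkis dimension. When the class carries a probability measure $\mu$, one may ask instead how fast the empirical means converge for all but a fraction $\alpha$ of the functions. In this paper we determine this rate up to universal constants. It is $\sqrt{\min(V_\alpha,n)/n}$ whenever $V_\alpha\ge2$, where $V_\alpha$ is the largest size of a set each of whose labelings has $\mu$-measure greater than $\alpha$. The result yields the exact order of $L_r$-convergence for $r\ge 2$, and a PAC-Bayesian inequality which is optimal for every prior. We extend it to real-valued classes, to dependent samples and to online prediction. For real-valued classes we also show that the worst-case rate is determined by samples of size $1+\log_2(1/\alpha)$.

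## 1. Introduction

Let $x_1,\dots,x_n$ be independent points with law $P$ on a space $X$, and let $P_n$ be their empirical measure. The theorem of Vapnik and Chervonenkis [27], in its sharp form [12, 22], states that a class $\mathcal F$ of $\{0,1\}$-valued functions with VC-dimension $V\ge2$ satisfies[^1]

$$\sup_P\ \mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\asymp\sqrt{\frac{V\wedge n}{n}}. \tag{1}$$

Caponnetto, De Vito and Pontil [9] observed that one is often willing to tolerate large errors on a tiny fraction of the class. They endowed $\mathcal F$ with a probability measure $\mu$ and bounded the $L_r(\mu)$ norm of $f\mapsto P_nf-Pf$, both by a generalized Koltchinskii–Pollard integral $I_r(\mathcal F,\mu)$ and by $C\sqrt{r/n}$. Neither bound has the right order in general, and no counterpart of the dimension $V$ appears in their theory.

In this paper we supply that counterpart. Let $q_\alpha(P_n-P)$ be the least number which bounds $|P_nf-Pf|$ outside a set of functions of measure at most $\alpha$. Let $V_\alpha$ be the largest size of a subset of $X$ on which every labeling is realized by a set of functions of measure greater than $\alpha$. The main result is that, whenever $V_\alpha\ge2$,

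$$\sup_P\ \mathbb E\,q_\alpha(P_n-P)\asymp\sqrt{\frac{V_\alpha\wedge n}{n}}. \tag{2}$$

The same $\alpha$ appears on both sides, and the constants depend on none of $\mathcal F,\mu,\alpha,n$. The case $\alpha=0$ is (1). Equation (2) gives the exact order of the $L_r$ norms. In the other direction, even exact $L_r$ bounds do not give (2) through Markov's inequality (Example 2).

We note that (2) joins two parts of Learning Theory. The PAC-Bayesian inequality [17] sees the prior $\mu$ but not the structure of the class, and it cannot prove (1) even for thresholds [16]. Known remedies let the prior depend on a double sample [13]. Here the prior is fixed. We show that the logarithm of the posterior density $\varphi$ may be replaced by $V_{1/\varphi}$, which is at most both $\log_2^+\varphi$ and $V$.

Several earlier results are close to ours. For uniform convergence of real-valued classes, the counterpart of (1) was developed in [2, 18, 21], and recently at the optimal scale in [4]. For dependent samples it is due to [1, 8]. Our Theorems 3 and 5 reduce to the bounds of [21] and [1, 8] when $\alpha=0$. The principle that rare patterns act like forbidden ones appears in Sauer-type lemmas with multiplicities [5] and in the regularity lemma of [3]. Information-theoretic chaining [6, 15] and the soft-maximum bounds of [11] also use a measure on the index set. They are expressed through the metric of a given process, and do not provide a combinatorial dimension.

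Section 2 introduces the quantile semi-norms, and Section 3 collects the known results we need. Section 4 contains the main results: a covering theorem (Subsection 4.1), the real-valued form of (2) with its consequences (Subsection 4.2), the reduction to small samples (Subsection 4.3), and the dependent case (Subsection 4.4). The proofs are in Appendices A to D.

[^1]: We write $c,C$ for positive universal constants which may change from line to line, $a\asymp b$ for $cb\le a\le Cb$, and $a\wedge b$ for $\min(a,b)$.

## 2. Touchstone classes and quantile semi-norms

Let $X$ be a standard Borel space. We borrow the following term from [9], keeping only the measurability assumption made there.

**Definition 1.** *A touchstone class is a probability space $(\mathcal F,\mu)$ of functions from $X$ to $[-1,1]$ such that $(f,x)\mapsto f(x)$ is measurable. It is binary if the functions take values in $\{0,1\}$.*

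We identify a bounded signed measure $M$ on $X$ with the function $f\mapsto Mf=\int f\,dM$ on $\mathcal F$.

**Definition 2.** *For a bounded measurable $Z:\mathcal F\to\mathbb R$ and $\alpha\in[0,1)$, let*

$$q_\alpha(Z)=\inf\{s\ge0:\mu(|Z|>s)\le\alpha\},\qquad \|Z\|_{(\alpha)}=\frac1\alpha\int_0^\alpha q_u(Z)\,du,$$

*with $\|Z\|_{(0)}=q_0(Z)=\operatorname{ess\,sup}|Z|$. The $L_r(\mu)$ norm is denoted by $\|Z\|_{\mu,r}$.*

By standard properties of decreasing rearrangements, $\|Z\|_{\mu,r}^r=\int_0^1q_u(Z)^r\,du$, and for $\alpha>0$

$$q_\alpha(Z)\le\|Z\|_{(\alpha)}=\sup_{\rho\le\mu/\alpha}\int|Z|\,d\rho=\int_0^\infty\Big(1\wedge\frac{\mu(|Z|>s)}{\alpha}\Big)ds. \tag{3}$$

Here $\rho$ ranges over probability measures; when $\alpha=0$, we read $\rho\le\mu/\alpha$ as $\rho\ll\mu$. Thus $\|\cdot\|_{(\alpha)}$ is a semi-norm, and it increases to $\|\cdot\|_{(0)}$ as $\alpha\downarrow0$. If $\mathcal F$ is countable and $\mu$ charges every function, $\|\cdot\|_{(0)}$ is the supremum over $\mathcal F$. We set

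$$\Delta_n(\alpha)=\sup_P\mathbb E\|P_n-P\|_{(\alpha)}.$$

The following standard comparison replaces the semi-norm by a maximum over a random class.

**Proposition 1.** *Let $\alpha\in(0,1)$ and $N=\lfloor1/\alpha\rfloor$, and let $\Pi=(f_1,\dots,f_N)$ be i.i.d. with law $\mu$. Then*

$$\tfrac13\|Z\|_{(\alpha)}\le\mathbb E\max_{l\le N}|Z(f_l)|\le\|Z\|_{(\alpha)}.$$

*Proof.* Since $1/(2\alpha)\le N\le1/\alpha$, the number $1-(1-p)^N$ lies between $\frac13(1\wedge p/\alpha)$ and $1\wedge p/\alpha$. Take $p=\mu(|Z|>s)$, integrate in $s$ and use (3). □

Two examples will accompany the results.

**Example 1.** *Binary digits* [9]. Let $X=(0,1)$ and $\mathcal F=\{b_1,b_2,\dots\}$, where $b_i(x)$ is the $i$-th binary digit of $x$. The masses $\mu_i=\mu(\{b_i\})$ are positive and non-increasing.

**Example 2.** *Biased coins.* Let $X=\mathbb N$ and $\mathcal F=\{0,1\}^{\mathbb N}$. Under $\mu$ the values $f(x)$ are independent, and equal to $1$ with probability $p\in(0,\frac12]$.

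Both classes have infinite VC-dimension.

## 3. Rademacher averages and entropy conditions

Throughout, $\sigma=(\sigma_i)$ are independent random signs and $\xi=(\xi_i)$ are independent standard Gaussian variables. The next proposition consists of the symmetrization inequalities [26, Lemmas 2.3.1 and 2.3.6] and McDiarmid's inequality.

**Proposition 2.** *For every $P$ and $\alpha\in[0,1)$,*

$$\frac n2\,\mathbb E\|P_n-P\|_{(\alpha)}\le\mathbb E\Big\|\sum_{i\le n}\sigma_i\delta_{x_i}\Big\|_{(\alpha)}\le2n\,\mathbb E\|P_n-P\|_{(\alpha)}+\sqrt n.$$

*Moreover, $\|P_n-P\|_{(\alpha)}$ exceeds its mean by more than $\sqrt{2u/n}$ with probability at most $e^{-u}$.*

For a finite pseudo-metric space $A$, let

$$\gamma_2(A)=\inf\max_{a\in A}\sum_{l\ge0}2^{l/2}\operatorname{diam}\mathcal A_l(a).$$

The infimum is over increasing sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, and $\mathcal A_l(a)$ is the cell containing $a$. The following facts are used only for Theorem 4.

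**Proposition 3.** *Let $A$ be a finite subset of the Euclidean space $\mathbb R^m$.*

(a) *(Majorizing measure theorem [23, Chapter 2].) We have $\mathbb E\max_{a,a'\in A}\langle\sigma,a-a'\rangle\le C\gamma_2(A)$ and $\gamma_2(A)\le C\,\mathbb E\max_{a\in A}|\langle\xi,a\rangle|$.*

(b) *(Contraction [14, Theorem 4.12].) If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $\mathbb E\max_{a\in A}|\sum_i\sigma_i\psi(a_i)|\le2L\,\mathbb E\max_{a\in A}|\langle\sigma,a\rangle|$.*

We also use repeatedly this consequence of Hölder's inequality:

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}. \tag{4}$$

Finally we recall, for comparison, the entropy of [9]. For $1\le r<\infty$ it is defined by

$$H_r(\epsilon)^{r/2}=\sup_Q\ \inf_{\mathcal A,\pi}\ \sum_{a\in\mathcal A}\mu(a)\Big(\log\frac1{\pi(a)}\Big)^{r/2}.$$

Here $Q$ is an empirical measure, $\mathcal A$ is a countable partition of $\mathcal F$ into parts of positive measure and $L_2(Q)$-diameter at most $\epsilon$, and $\pi$ is a probability on $\mathcal A$. Put $I_r(\mathcal F,\mu)=\int_0^\infty\sqrt{H_r(\epsilon)}\,d\epsilon$.

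**Theorem 1** ([9, Theorem 3 and Proposition 5]). *For $\delta\in(0,\frac12)$, with probability at least $1-\delta$,*

$$\|P_n-P\|_{\mu,r}\le\frac C{\sqrt n}\Big(\min\{I_r(\mathcal F,\mu),\sqrt r\}+\sqrt{\log(1/\delta)}\Big).$$

## 4. Quantile convergence results

### 4.1. Shattering and covering

**Definition 3.** *For $t>0$ and $d\ge1$, let*

$$w_d(t)=\sup_{z\in X^d,\ h\in\mathbb R^d}\ \min_{\theta\in\{-1,1\}^d}\ \mu\{f:\theta_j(f(z_j)-h_j)>t\ \text{ for all }j\le d\}, \tag{5}$$

*and let $w_0(t)=1$. The shattering dimension at level $\alpha\in[0,1)$ and its integral are*

$$v_\alpha(t)=\sup\{d:w_d(t)>\alpha\},\qquad J_{\alpha,n}=\int_0^1\sqrt{1+(v_\alpha(t)\wedge n)}\,dt.$$

*For $\alpha\ge1$ we put $v_\alpha=0$ and $J_{\alpha,n}=1$.*

We call the $2^d$ disjoint sets in (5) the *orthants* of $(z,h)$. If $\mathcal F$ is countable and $\mu$ charges every function, $v_0$ is the fat-shattering dimension.

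For a binary class, $v_\alpha(t)=0$ when $t\ge\frac12$. When $t<\frac12$, the quantities $w_d(t)$ and $v_\alpha(t)$ equal

$$w_d=\sup_{z\in X^d}\ \min_{y\in\{0,1\}^d}\mu\{f:f(z_j)=y_j\text{ for all }j\},\qquad V_\alpha=\sup\{d:w_d>\alpha\}.$$

**Proposition 4.** *The dimension has the following properties.*

(a) *$v_\alpha(t)$ is non-increasing in $t$ and in $\alpha$. Both $v_\alpha(t)$ and $J_{\alpha,n}$ are right-continuous in $\alpha$.*

(b) *$w_{d+1}(t)\le\frac12w_d(t)$. Hence $v_{\alpha/2}(t)\le v_\alpha(t)+1$, and $v_\alpha(t)<\log_2(1/\alpha)$ for $\alpha\in(0,1)$.*

A small value of $v_\alpha$ does not allow one to cover all but a fraction $\alpha$ of the class by few balls. In Example 2, a bounded number of small balls covers almost nothing when $Q$ is spread over many points. The remedy is to let the uncovered mass be as large as $\alpha$ times the allowed number of balls. The random class $\Pi$ then has, on average, no more uncovered elements than that number.

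To state this, write

$$d_j=1+v_\alpha(2^{-j-3}),\qquad \Lambda_k=C_0\sum_{j=1}^k(k-j+1)^2d_j, \tag{6}$$

where $C_0\ge1$ is a sufficiently large universal constant.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $k\ge1$, and let $Q$ be a finitely supported probability on $X$. There are a measurable set $E\subset\mathcal F$ and $K$ balls of radius $2^{2-k}$ in $L_4(Q)$ which cover $\mathcal F\setminus E$, such that*

$$K+\mu(E)/\alpha\le e^{\Lambda_k}.$$

**Example 1 (cont.)** There are $d$ points on which $b_1,\dots,b_{2^d}$ realize all labelings. On any $d$ points, the first $2^{d-1}$ digits miss at least half of the labelings. Therefore

$$\mu_{2^d}\le w_d\le2^{1-d}\sum_{i>2^{d-1}}\mu_i.$$

For $\mu_i=2^{-i}$ and $0<\alpha\le\frac12$, this gives $V_\alpha=\log_2\log_2(1/\alpha)+O(1)$.

**Example 2 (cont.)** Here $w_d=p^d$, so $V_\alpha=\lceil\log\alpha/\log p\rceil-1$.

### 4.2. Two-sided bounds on $q_\alpha(P_n-P)$

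We can now state the main result.

**Theorem 3.** *For every touchstone class, every $\alpha\in[0,1)$ and every $n\ge1$,*

$$c\sup_{t:\ v_\alpha(t)\ge2}t\sqrt{\frac{v_\alpha(t)\wedge n}n}\ \le\ \sup_P\mathbb E\,q_\alpha(P_n-P)\ \le\ \Delta_n(\alpha)\ \le\ \frac{C\,J_{\alpha,n}}{\sqrt n}. \tag{7}$$

*The leftmost term is also a lower bound on $\sup_P\mathbb E\|\hat Z-P\|_{(\alpha)}$, for every estimator $\hat Z$ of the function $f\mapsto Pf$. In particular, a binary class with $V_\alpha\ge2$ satisfies*

$$\sup_P\mathbb E\,q_\alpha(P_n-P)\ \asymp\ \Delta_n(\alpha)\ \asymp\ \inf_{\hat Z}\sup_P\mathbb E\|\hat Z-P\|_{(\alpha)}\ \asymp\ \sqrt{\frac{V_\alpha\wedge n}n}.$$

The restriction to dimensions at least $2$ is needed, as the class of the two constant functions shows.

For real-valued classes, (7) and dominated convergence give a necessary and sufficient condition for the Law of Large Numbers. For any sequence of levels $\alpha_n$,

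$$\Delta_n(\alpha_n)\to0\quad\Longleftrightarrow\quad v_{\alpha_n}(t)=o(n)\ \text{ for every }t>0.$$

The upper bound holds at all levels simultaneously.

**Corollary 1.** *For every $P$ and $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$. For all $\alpha\in[0,1)$,*

$$\|P_n-P\|_{(\alpha)}\le\frac C{\sqrt n}\Big(J_{\alpha,n}+\sqrt{\log(1/\delta)}\Big). \tag{8}$$

*For all probability measures $\rho$ on $\mathcal F$ with a density $\varphi=d\rho/d\mu$,*

$$\int|P_nf-Pf|\,d\rho(f)\le\frac C{\sqrt n}\Big(\int J_{1/\varphi(f),n}\,d\rho(f)+\sqrt{\log(1/\delta)}\Big). \tag{9}$$

For a binary class, the right side of (9) is at most

$$C\sqrt{\frac{1+\int V_{1/\varphi}\,d\rho+\log(1/\delta)}n},\qquad\text{and}\qquad\int V_{1/\varphi}\,d\rho\le\min\Big\{V,\ \frac{\mathrm{KL}(\rho\|\mu)+1}{\log2}\Big\}.$$

So (9) contains, up to constants, both the VC bound and the PAC-Bayesian bound. By Theorem 3, its order is attained on the posteriors with $\varphi\le1/\alpha$, for every prior and every $\alpha$ with $V_\alpha\ge2$. It applies unchanged to classification errors, since the functions $(x,y)\mapsto\mathbf 1\{f(x)\ne y\}$ have the same $w_d$.

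We next return to $L_r$-convergence.

**Corollary 2.** *Let $1\le r<\infty$.*

(a) *On the event of Corollary 1, $\|P_n-P\|_{\mu,r}\le Cn^{-1/2}\big(\bar J_r+\sqrt{\log(1/\delta)}\big)$, where*

$$\bar J_r=\Big(\int_0^1J_{u,n}^r\,du\Big)^{1/r}\le C\min\{1+I_r(\mathcal F,\mu),\sqrt r\}.$$

(b) *If the class is binary and $r\ge2$, then with $\kappa=\sup_{x,x'}\mu\{f:f(x)\ne f(x')\}$,*

$$\sup_P\mathbb E\|P_n-P\|_{\mu,r}\asymp\frac1{\sqrt n}\Big(\kappa^{1/r}+\sup_{d\ge2}w_d^{1/r}\sqrt{d\wedge n}\Big).$$

Part (a) implies Theorem 1. Part (b) replaces it, for binary classes, by the exact order.

**Example 1 (cont.)** Let $r\ge2$. For $\mu_i=2^{-i}$, the $L_r$ rate is $\sqrt{(\log r\wedge n)/n}$. For $\mu_i$ proportional to $i^{-\beta}$ with $\beta>1$, it is $\sqrt{(r\wedge n)/n}$, with constants depending on $\beta$.

**Example 2 (cont.)** For $r\ge\max\{2,\log(1/p)\}$, the $L_r$ rate is $1\wedge\sqrt{r/(n\log(1/p))}$. Here $I_r=\infty$, and the bound $\sqrt{r/n}$ loses an unbounded factor as $p\to0$.

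Now give mass $\beta\le\frac12$ to fair coins and mass $1-\beta$ to one non-constant function. Then $w_d=\beta2^{-d}$, so at $\alpha=\beta/8$ the quantile has order $n^{-1/2}$. Markov's inequality, applied to the exact $L_r$ rate, multiplies this by at least $c(\alpha^{-1/r}+\sqrt{r\wedge n})$. This factor tends to infinity, uniformly in $r$, as $\beta\to0$ and $n\to\infty$.

### 4.3. Reduction to small samples

For real-valued classes the two ends of (7) may differ by a logarithmic factor, as they already do in the uniform theory [21]. We do not give a shattering formula which closes this gap. We show instead that the exact order can be read from small subsets of $X$. Let

$$T_m(\alpha)=\sup\Big\{\frac1{\sqrt k}\,\mathbb E\Big\|\sum_{i\le k}\sigma_i\delta_{z_i}\Big\|_{(\alpha)}:\ 1\le k\le m,\ z\in X^k\Big\}.$$

**Theorem 4.** *Let $\alpha\in[0,1)$, and suppose that $D=1+\sup_{t>0}v_\alpha(t)$ is finite. Then for every $n\ge D$,*

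$$1+\sqrt n\,\Delta_n(\alpha)\ \asymp\ 1+T_n(\alpha)\ \asymp\ 1+T_D(\alpha).$$

For $\alpha>0$ we always have $D\le1+\log_2(1/\alpha)$. To our knowledge the theorem is new also for uniform convergence, where $D-1$ is the pseudo-dimension.

For instance, let $X$ be the unit ball of a subspace of $\ell_\infty^N$ and let $\mathcal F$ be the set of coordinates. Then the equal-norm type 2 constant of the subspace is attained, up to a universal factor, on $1+\log_2N$ vectors, whatever its dimension. Every $k$-dimensional normed space 2-embeds in $\ell_\infty^{5^k}$. Hence this strengthens the equal-norm form of the theorem of Tomczak-Jaegermann [24], by which $k$ vectors suffice.

### 4.4. Dependent samples

A *tree* of depth $d$ is a sequence $z=(z_1,\dots,z_d)$ of functions of $\theta\in\{-1,1\}^d$ in which $z_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. Letting $z$ and $h$ in (5) be trees defines $v^*_\alpha$, $J^*_{\alpha,n}$ and, for binary classes, $V^*_\alpha$. Thus $V^*_\alpha$ is a Littlestone dimension in which every leaf must carry mass greater than $\alpha$.

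For an arbitrary random sequence $x_1,\dots,x_n$, let $\bar P_n$ be the average over $i$ of the conditional laws of $x_i$ given $x_1,\dots,x_{i-1}$.

We also consider online prediction. In round $i$ a learner sees $x_i$, chooses $p_i\in[0,1]$, sees $y_i\in\{0,1\}$ and pays $|p_i-y_i|$. Its *$\alpha$-quantile regret* is its total loss minus the least $L$ such that the functions making at most $L$ mistakes have measure greater than $\alpha$.

**Theorem 5.** *For every touchstone class, every $\alpha\in[0,1)$ and every random sequence,*

$$\mathbb E\|P_n-\bar P_n\|_{(\alpha)}\le C\,J^*_{\alpha,n}/\sqrt n.$$

*If the class is binary and $V^*_\alpha\ge2$, then:*

(a) *the supremum of $\mathbb E\,q_\alpha(P_n-\bar P_n)$ over all random sequences is $\asymp\sqrt{(V_\alpha^*\wedge n)/n}$;*

(b) *the minimax $\alpha$-quantile regret in $n$ rounds is $\asymp\sqrt{n\,(V^*_\alpha\wedge n)}$.*

Since $V^*_\alpha\le\log_2(1/\alpha)$, part (b) recovers for fixed $\alpha$ the quantile bound $\sqrt{n\log(1/\alpha)}$ of [10, 19]. It replaces that bound by the exact order for each class and each prior.

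## Appendix A. Proofs of results from Subsection 4.1

*Proof of Proposition 4.* Monotonicity is clear. As $\alpha'\downarrow\alpha$, the sets $\{d:w_d(t)>\alpha'\}$ increase to $\{d:w_d(t)>\alpha\}$. With monotone convergence this proves (a). For (b), each orthant of the first $d$ points contains two disjoint orthants of the $d+1$ points. □

The first lemma is a form of the counting argument of [2, 18]. Consider pairs $(I,a)$ with $I\subset\{1,\dots,m\}$ and $a\in\{-3,\dots,3\}^I$. We say that $A\subset\{-4,\dots,4\}^m$ *shatters* $(I,a)$ if for every $\theta\in\{-1,1\}^I$ some $u\in A$ satisfies $\theta_i(u_i-a_i)\ge1$ for all $i\in I$.

**Lemma 1.** *Let $\eta\in(0,1)$. Suppose any two distinct elements of $A$ differ by at least $2$ in at least $\eta m/2$ coordinates. Then $A$ shatters at least $|A|^\beta$ pairs, where $\beta=1/\log_2(56/\eta)$.*

*Proof.* We use induction on $|A|$. A singleton shatters the empty pair, so let $|A|\ge2$.

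For a coordinate $i$ and $b\in\{-3,\dots,3\}$, put $A_\pm=\{u\in A:\pm(u_i-b)\ge1\}$. Averaging over the $7m$ choices of $(i,b)$, we find one with

$$|A_+||A_-|\ge\frac\eta{14}\binom{|A|}2\ge\frac\eta{56}|A|^2.$$

In particular $|A_\pm|\ge\eta|A|/56$.

A pair shattered by $A_+$ or by $A_-$ is shattered by $A$. If $(I,a)$ is shattered by both, then $i\notin I$. Adjoining $(i,b)$ to it gives a pair shattered by $A$ and by neither of $A_\pm$, and this map is injective. So $A$ shatters at least

$$|A_+|^\beta+|A_-|^\beta\ge2(\eta/56)^\beta|A|^\beta=|A|^\beta$$

pairs. □

The next lemma halves the error of a given approximation $g$. It combines Dudley's random extraction of points [12] with a random choice of functions.

**Lemma 2.** *Let $Q$ be finitely supported and let $g$ be a real function on its support. Let $s,\alpha>0$, $0<\eta\le1/32$ and $d\ge1$, and assume $w_d(s/8)\le\alpha$. Put $K=\lceil\exp(C_1d\log^2(1/\eta))\rceil$, where $C_1$ is a large universal constant.*

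*Then there are at most $K$ functions $g'$ with $|g'-g|\le2s$, and a set $E$ with $\mu(E)\le K\alpha$, such that for every $f\notin E$ one of these functions satisfies*

$$Q\{|f-g|\le2s,\ |f-g'|>s\}\le\eta. \tag{10}$$

*Proof.* Let $\phi_f(x)$ be the element of $\{-4,\dots,4\}$ nearest to $2(f(x)-g(x))/s$, with ties broken upwards. Call $f$ and $f'$ *far* if $Q\{|\phi_f-\phi_{f'}|\ge2\}>\eta$.

If they are not far, then (10) holds with $g'=g+\frac s2\phi_{f'}$. Indeed, $|f-g|\le2s$ and $|\phi_f-\phi_{f'}|\le1$ imply $|f-g'|\le3s/4$. It therefore suffices to find at most $K$ functions such that the set of those far from all of them has measure at most $K\alpha$. Suppose this is impossible.

Draw $f_1,\dots,f_K$ successively, each from $\mu$ conditioned on being far from its predecessors. By our supposition, the law of each $f_l$ is at most $\mu/(K\alpha)$.

Independently, draw $z_1,\dots,z_m$ from $Q$, where $m=\lceil16\eta^{-1}\log K\rceil\ge d$, and set $u^l=(\phi_{f_l}(z_i))_{i\le m}$. By Chernoff's bound, every two of these $K$ vectors differ by at least $2$ in at least $\eta m/2$ coordinates, except with probability at most $\binom K2e^{-\eta m/8}<\frac12$.

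The number of pairs $(I,a)$ with $|I|\le d$ is at most $R=(7em/d)^d$. The inequality $\theta_i(\phi_f(z_i)-a_i)\ge1$ implies

$$\theta_i\big(f(z_i)-g(z_i)-a_is/2\big)\ge s/4.$$

Since $w_d(s/8)\le\alpha$, each pair with $|I|=d$ has a sign vector $\theta$ for which the set

$$\{f:\theta_i(\phi_f(z_i)-a_i)\ge1\text{ for all }i\in I\}$$

has measure at most $\alpha$. Let $B$ be the union of these sets, one for each pair. It depends only on the points $z_i$, and $\mu(B)\le R\alpha$. Hence the expected number of $l$ with $f_l\in B$ is at most $K\cdot R\alpha/(K\alpha)=R$.

By Markov's inequality, there is an outcome in which the vectors are separated as above and at most $2R$ of the $f_l$ lie in $B$. The set $A=\{u^l:f_l\notin B\}$ shatters no pair with $|I|\ge d$. Lemma 1 gives $|A|\le R^{1/\beta}$, and so $K\le3R^{1/\beta}$.

Write $y=d^{-1}\log K$ and $\lambda=\log(1/\eta)$. Since $m/d\le17y/\eta$, we obtain

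$$y\le C\lambda(\lambda+\log y)\le C\lambda(\lambda+\sqrt y).$$

This forces $y\le C\lambda^2$, a contradiction when $C_1$ is large. □

For a fixed $k$ we use the notation

$$s_j=2^{-j},\qquad\eta_j=32^{\,j-k-1}\qquad(1\le j\le k).$$

**Lemma 3.** *Let $y\in[-1,1]$, and let $g_0=0,g_1,\dots,g_k$ be numbers with $|g_j-g_{j-1}|\le2s_j$. Then either $|y-g_k|\le s_k$, or some $j$ satisfies*

$$|y-g_{j-1}|\le2s_j,\qquad|y-g_j|>s_j,\qquad|y-g_k|\le6s_j.$$

*Proof.* Take the first $j\ge1$ with $|y-g_j|>s_j$, if there is one, and use $\sum_{i\ge j}2s_i\le4s_j$. □

*Proof of Theorem 2.* Start from $g_0=0$. At step $j=1,\dots,k$, apply Lemma 2 with $(s,\eta,d)=(s_j,\eta_j,d_j)$ to each function produced at step $j-1$. This is allowed because $w_{d_j}(s_j/8)\le\alpha$.

Let $K_j$ be the corresponding number in Lemma 2. We end with $K\le\prod_jK_j$ functions. The union $E$ of all the exceptional sets has measure at most $k\alpha\prod_jK_j$. Since $\log K_j\le C(k-j+1)^2d_j$, we get $K+\mu(E)/\alpha\le e^{\Lambda_k}$ for large $C_0$.

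Every $f\notin E$ has a chain $g_0,\dots,g_k$ which satisfies (10) at each step. Lemma 3, applied at each point, gives

$$\|f-g_k\|_{L_4(Q)}^4\le s_k^4+\sum_{j\le k}\eta_j(6s_j)^4\le82\,s_k^4\le(4s_k)^4.\qquad\square$$

## Appendix B. Proofs of results from Subsection 4.2

We use chaining in an information-theoretic form (compare [6, 8]), which will also serve for dependent samples. Fix a $\sigma$-field $\mathcal H$ independent of the signs. A bounded random vector $a\in\mathbb R^n$ is *predictable* if each $a_i$ is determined by $\mathcal H$ and $\sigma_1,\dots,\sigma_{i-1}$. We write $|a|$ for its Euclidean norm.

Put $J=J_{\alpha,n}$, and call $k\ge1$ *admissible* if $2^{-k-3}\ge J/\sqrt n$. Since $J\ge t\sqrt{1+(v_\alpha(t)\wedge n)}$ for $t\le1$, an admissible $k$ satisfies $v_\alpha(2^{-k-3})<n$. Comparing the sum with the integral, we get

$$\sum_{j\le k}2^{-j}\sqrt{d_j}\le16J\qquad\text{for admissible }k. \tag{11}$$

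**Lemma 4.** *Let $y$ be any random vector in $[-1,1]^n$. Suppose that for each admissible $k$ there are predictable vectors $a^{k,1},a^{k,2},\dots$ and a random integer $U_k\ge1$ such that*

$$\mathbb E\log U_k\le C\Lambda_k,\qquad\mathbb E|y-a^{k,U_k}|^2\le Cn4^{-k}. \tag{12}$$

*Then $\mathbb E|\langle\sigma,y\rangle|\le C\sqrt n\,J$.*

*Proof.* Put $a^{0,u}=0$ and $U_0=1$. For predictable $b$ and real $\lambda$, successive conditioning gives

$$\mathbb E\exp\big(\lambda\langle\sigma,b\rangle-\lambda^2|b|^2/2\big)\le1.$$

Apply this with $\pm\lambda$ to $a^{k,u}-a^{k-1,u'}$, and sum over $u,u'$ with weights $(2uu')^{-2}$, whose total is less than $1$. For $b^k=a^{k,U_k}-a^{k-1,U_{k-1}}$ and $\lambda>0$ we obtain

$$\mathbb E\Big[(2U_kU_{k-1})^{-2}\exp\big(\lambda|\langle\sigma,b^k\rangle|-\lambda^2|b^k|^2/2\big)\Big]\le2.$$

Jensen's inequality and (12) give $\lambda\,\mathbb E|\langle\sigma,b^k\rangle|\le C\lambda^2n4^{-k}+C\Lambda_k$. Optimizing in $\lambda$,

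$$\mathbb E|\langle\sigma,b^k\rangle|\le C\sqrt n\,2^{-k}\sqrt{\Lambda_k}.$$

Let $k_0$ be the largest admissible $k$, or $0$ if there is none. By Cauchy–Schwarz, the remainder $y-a^{k_0,U_{k_0}}$ contributes at most $Cn2^{-k_0}\le C\sqrt nJ$. Finally, by (6) and (11),

$$\sum_{k\le k_0}2^{-k}\sqrt{\Lambda_k}\le C\sum_{j\le k_0}\sqrt{d_j}\sum_{k\ge j}2^{-k}(k-j+1)\le CJ.\qquad\square$$

*Proof of Theorem 3. Upper bound.* By monotone convergence we may assume $\alpha>0$. Fix $x_1,\dots,x_n$, let $\Pi$ be as in Proposition 1, and let $\mathcal H$ be generated by $\Pi$. Let $F$ be the first element of $\Pi$ which maximizes $|\sum_i\sigma_if(x_i)|$, and put $y=(F(x_i))_i$.

For each $k$, apply Theorem 2 with $Q=P_n$. Let the list $(a^{k,u})_u$ consist of the values on the sample of the $K$ centers, then of those $f_l$ which lie in $E$, and then of zero vectors. These vectors are $\mathcal H$-measurable.

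Some entry with index $U_k\le K+|\{l:f_l\in E\}|$ is within $2^{2-k}\sqrt n$ of $y$. Moreover

$$\mathbb EU_k\le K+\mu(E)/\alpha\le e^{\Lambda_k}.$$

So (12) holds. Lemma 4 and Proposition 1 give $\mathbb E\|\sum_i\sigma_i\delta_{x_i}\|_{(\alpha)}\le C\sqrt nJ$, and Proposition 2 completes the upper bound.

*Lower bound.* Let $1\le d\le v_\alpha(t)$, and choose $(z,h)$ whose orthants $O_\theta$ all have measure greater than $\alpha$. The points $z_j$ are necessarily distinct. We claim that for all real $m_1,\dots,m_d$,

$$q_\alpha\Big(\sum_jm_j\delta_{z_j}\Big)\ge t\sum_j|m_j|. \tag{13}$$

Let $\theta_j$ be the sign of $m_j$. The quantity $\sum_jm_j(f(z_j)-h_j)$ is at least $t\sum_j|m_j|$ on $O_\theta$, and at most $-t\sum_j|m_j|$ on $O_{-\theta}$. According to the sign of $\sum_jm_jh_j$, we have $|\sum_jm_jf(z_j)|\ge t\sum_j|m_j|$ on the whole of one of these two orthants. This proves (13).

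Now let $d\ge2$ and let $P$ be uniform on the points $z_j$. By (13),

$$\mathbb E\,q_\alpha(P_n-P)\ge\frac{td}n\,\mathbb E|B-n/d|,$$

where $B$ is binomial with parameters $n$ and $1/d$. If $n\ge d$, then (4) gives $\mathbb E|B-n/d|\ge c\sqrt{n/d}$. If $n<d$, then $\mathbb E|B-n/d|\ge\frac nd\,\mathbb P[B=0]\ge n/(ed)$. This proves (7).

*Arbitrary estimators.* We use Assouad's argument [25, Chapter 2]. Let $k=\lfloor d/2\rfloor$ and $a=\frac14\sqrt{(k\wedge n)/n}$. For $\theta\in\{-1,1\}^k$, let $P^\theta$ give masses $(1\pm a\theta_j)/(2k)$ to $z_{2j-1}$ and $z_{2j}$.

If $\theta$ and $\theta'$ differ in one coordinate, the relative entropy between the laws of the two samples is at most $3na^2/k\le3/16$. By Pinsker's inequality, any estimate of a uniformly random $\theta$ errs in each coordinate with probability at least $1/3$.

Let $P^{\hat\theta}$ be nearest to $\hat Z$ in $\|\cdot\|_{(\alpha)}$. By (13),

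$$2\|\hat Z-P^\theta\|_{(\alpha)}\ge\|P^{\hat\theta}-P^\theta\|_{(\alpha)}\ge\frac{2at}k\,|\{j:\hat\theta_j\ne\theta_j\}|.$$

The average risk is therefore at least $at/3$, as required.

For a binary class, take $t=1/4$ and use $J_{\alpha,n}\le\sqrt{1+(V_\alpha\wedge n)}$. □

*Proof of Corollary 1.* For $k\ge1$, let $\alpha_k=\inf\{\alpha\ge0:J_{\alpha,n}\le k\}$. By Proposition 4, $\alpha_k\le\frac12$ and $J_{\alpha_k,n}\le k$.

Apply Theorem 3 and Proposition 2 at level $\alpha_k$, with $u=k+\log(1/\delta)$. With probability at least $1-\delta$ we get, for all $k$,

$$\sqrt n\,\|P_n-P\|_{(\alpha_k)}\le C\big(k+\sqrt{\log(1/\delta)}\big).$$

Given $\alpha$, take $k=\lceil J_{\alpha,n}\rceil\le2J_{\alpha,n}$. Then $\alpha\ge\alpha_k$, and (8) follows.

For (9), let $A_k=\{f:\varphi(f)>0,\ \lceil J_{1/\varphi(f),n}\rceil=k\}$ and $p_k=\rho(A_k)$. On $A_k$ we have $1/\varphi\ge\alpha_k$. So, when $p_k>0$, the measure $\rho(\cdot\,|A_k)$ is at most $\mu/(\alpha_kp_k)$. Proposition 4(b) gives

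$$J_{\alpha_kp_k,n}\le k+1+\log_2(1/p_k).$$

Apply (3) and (8) at the levels $\alpha_kp_k$ and average with weights $p_k$. The result is (9), because

$$\sum_kp_k\log_2\frac1{p_k}\le\sum_kkp_k\le2\int J_{1/\varphi,n}\,d\rho.$$

Here the first inequality expresses that the relative entropy of $(p_k)$ with respect to $(2^{-k})$ is non-negative. □

*Proof of Corollary 2.* (a) The first assertion follows by taking the $L_r(0,1)$ norm of (8) in $\alpha$. Proposition 4(b) gives $\bar J_r\le C\sqrt r$.

To compare with $I_r$, take $(z,h)$ of size $d$ whose orthants at margin $t$ have measure at least $w>0$, and let $Q$ be uniform on $z$. If a set of $L_2(Q)$-diameter at most $t$ meets two orthants, their sign vectors differ in at most $d/4$ places. By Hoeffding's inequality, such a set meets at most $2^de^{-d/8}$ orthants.

For any $\mathcal A$ and $\pi$ in the definition of $H_r(t)$, at most $e^{d/16}$ parts have $\pi(a)\ge e^{-d/16}$. The other parts therefore have total measure at least $(1-e^{-1/16})2^dw$. Hence

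$$H_r(t)^{r/2}\ge c\,2^dw_d(t)\,(d/16)^{r/2}.$$

It follows that

$$\int_0^1v_u(t)^{r/2}\,du\le\sum_{d\ge1}d^{r/2}w_d(t)\le C\,4^rH_r(t)^{r/2}.$$

Minkowski's integral inequality now gives $\bar J_r\le1+CI_r$.

(b) Write $Z=P_n-P$ and $A=\sup_{d\ge2}w_d^{1/r}\sqrt{d\wedge n}$. The lower bound $c\kappa^{1/r}/\sqrt n$ comes from uniform laws on two points. The lower bound $cA/\sqrt n$ follows from $\|Z\|_{\mu,r}\ge\alpha^{1/r}q_\alpha(Z)$ and Theorem 3, on letting $\alpha\uparrow w_d$.

For the upper bound, (8) provides a random variable $Y$ with $\mathbb EY\le C$ such that, for all $u$,

$$q_u(Z)\le Y\sqrt{\frac{1+(V_u\wedge n)}n}.$$

For $d\ge2$ put $k=\max\{2,\lceil d/2\rceil\}$. Then $w_d\le2^{k-d}w_k$ and $1+(d\wedge n)\le4(k\wedge n)$. Consequently

$$\int_0^{w_2}q_u(Z)^r\,du\le\Big(\frac Y{\sqrt n}\Big)^r\sum_{d\ge2}w_d\big(1+(d\wedge n)\big)^{r/2}\le C\Big(\frac{2AY}{\sqrt n}\Big)^r.$$

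For $u\ge w_2$ we have $V_u\le1$, so

$$\int_{w_2}^1q_u(Z)^r\,du\le\big(Y\sqrt{2/n}\big)^{r-2}\|Z\|_{\mu,2}^2.$$

Finally, $\mathbb E\|Z\|_{\mu,2}^2=n^{-1}\int\operatorname{Var}_P(f)\,d\mu\le\kappa/n$. By Hölder's inequality, the $r$-th root of the last integral over $u$ has mean at most $C\kappa^{1/r}/\sqrt n$. □

## Appendix C. Proof of the result from Subsection 4.3

*Proof of Theorem 4.* We omit $\alpha$ from $T_m$ and $\Delta_n$.

*Step 1: comparison at the same sample size.* Proposition 2 gives $\sqrt n\Delta_n\le2T_n$. Conversely, let $k\le n$ and $P=\frac1k\sum_{j\le k}\delta_{z_j}$. Generate the sample by drawing uniform indices, and group equal indices to write

$$\sum_i\sigma_i\delta_{x_i}=\sum_jS_j\delta_{z_j}.$$

The law of $(S_j)$ is invariant under changes of sign. Also $\mathbb ES_j^2=n/k$ and $\mathbb ES_j^4\le4(n/k)^2$. By Jensen's inequality and (4),

$$\mathbb E\Big\|\sum_jS_j\delta_{z_j}\Big\|_{(\alpha)}\ge\frac12\sqrt{\frac nk}\ \mathbb E\Big\|\sum_j\sigma_j\delta_{z_j}\Big\|_{(\alpha)}.$$

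With Proposition 2 this gives $T_n\le4\sqrt n\Delta_n+2$.

In particular $T=1+\sup_nT_n$ is finite, by Theorem 3. It remains to show that $T\le C(1+T_D)$. We assume $\alpha>0$; the case $\alpha=0$ follows by letting $\alpha\downarrow0$. From (13) we have $t\sqrt{v_\alpha(t)}\le T$, so

$$\sqrt{d_j}\le\min\{\sqrt D,\ C2^jT\}. \tag{14}$$

*Step 2: passage to $\gamma_2$.* Fix $z_1,\dots,z_n$, with empirical measure $Q$. Let $Q_m$ be the empirical measure of $m$ independent points $y_i$ drawn from $Q$, and let $\Pi$ be an independent random class as in Proposition 1. Write $\gamma$ and $\gamma'$ for the $\gamma_2$ functionals of $\Pi$ in $L_2(Q)$ and in $L_2(Q_m)$. Propositions 1 and 3(a) give

$$\frac1{\sqrt n}\mathbb E\Big\|\sum_i\sigma_i\delta_{z_i}\Big\|_{(\alpha)}\le C(1+\mathbb E\gamma),\qquad\mathbb E\gamma'\le\frac C{\sqrt m}\mathbb E\Big\|\sum_i\xi_i\delta_{y_i}\Big\|_{(\alpha)}\le CT_m. \tag{15}$$

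For the last inequality, write $\xi_i=\sigma_i\int_0^\infty\mathbf 1\{|\xi_i|>s\}\,ds$. The expected norm is then at most $T_m\int_0^\infty\sqrt{m\,\mathbb P[|\xi_1|>s]}\,ds$.

*Step 3: partitions in $L_4$.* For $l\ge0$, let $\mathcal B_l$ be a partition of $\Pi$ into at most $2^{2^l}$ cells which minimizes the largest $L_4(Q)$-diameter, and call this diameter $e_l$. Let $k(l)$ be the largest $k\ge0$ with $\Lambda_k\le2^{l-2}$, where $\Lambda_0=0$.

By Theorem 2, the expected number of balls of radius $2^{2-k(l)}$ needed to cover $\Pi$ is at most $\exp(2^{l-2})$. This number therefore exceeds $2^{2^l}$ with probability at most $\exp(-2^{l-2})$. Since always $e_l\le2$,

$$(\mathbb Ee_l^2)^{1/2}\le a_l:=2^{3-k(l)}+2\exp(-2^{l-3}).$$

If $k(l)=k$, then $2^{l-2}<\Lambda_{k+1}$. Hence (6) and (14) give

$$\sum_l2^{l/2}a_l^{2/3}\le C\sum_{k\ge1}2^{-2k/3}\sqrt{\Lambda_k}\le C\sum_{j\ge1}2^{-2j/3}\sqrt{d_j}\le CT^{2/3}D^{1/6}. \tag{16}$$

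In the last step the sum is split at $2^j=\sqrt D/T$ into two geometric series.

*Step 4: comparison of the two metrics.* For $b>0$ let $\psi_b(u)=(|u|\wedge b)^2$ and

$$W(b)=\max_{f,f'\in\Pi}|(Q-Q_m)\psi_b(f-f')|.$$

The function $\psi_b$ is $2b$-Lipschitz. Symmetrization, Proposition 3(b) and Proposition 1 give $\mathbb EW(b)\le Cb\tau$, where $\tau=T/\sqrt m$.

Since $u^2\le\psi_b(u)+u^4/b^2$, two functions in the same cell of $\mathcal B_l$ satisfy

$$\|f-f'\|_{L_2(Q)}\le\|f-f'\|_{L_2(Q_m)}+\sqrt{W(b)}+e_l^2/b.$$

With $b=a_l^{4/3}\tau^{-1/3}$, the last two terms have mean at most $C\tau^{1/3}a_l^{2/3}$.

Let $(\mathcal A_l)$ be optimal for $\gamma'$. To bound $\gamma$, use trivial partitions at levels $0$ and $1$. At level $l+2$, use the common refinement of $\mathcal A_l,\mathcal B_0,\dots,\mathcal B_l$, which has at most $2^{2^{l+2}}$ cells. By (16),

$$\mathbb E\gamma\le C+2\,\mathbb E\gamma'+C\tau^{1/3}T^{2/3}D^{1/6}.$$

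Insert this in (15) and take the supremum over $n$ and $z$. The result is

$$T\le C(1+T_m)+CT(D/m)^{1/6}.$$

Choose $m=LD$, where $L$ is a universal integer so large that the last term is at most $T/2$. Splitting the points into at most $L$ groups of size at most $D$ shows that $T_{LD}\le\sqrt L\,T_D$. This completes the proof. □

## Appendix D. Proof of the result from Subsection 4.4

In this appendix $d_j$, $\Lambda_k$ and $J=J^*_{\alpha,n}$ are formed from $v^*_\alpha$. Inequality (11) and Lemma 4 used only the monotonicity of the dimension in $t$, so they remain valid.

The construction below adapts the experts of [7] and the fractional covers of [1, 8]. The new feature is that an expert halts when its set of candidate functions has measure at most $\alpha$, and then names an element of $\Pi$.

**Lemma 5.** *For every $X$-valued tree $z$ of depth $n$, we have $\mathbb E\|\sum_i\sigma_i\delta_{z_i(\sigma)}\|_{(\alpha)}\le C\sqrt n\,J$.*

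*Proof.* We may assume $\alpha>0$. Write $z_i=z_i(\sigma)$. Let $F$ be the first element of $\Pi$ which maximizes $|\sum_i\sigma_if(z_i)|$, and put $y=(F(z_i))_i$. By Proposition 1, it suffices to verify (12) for a fixed admissible $k$.

*Step 1: a prediction rule.* Fix $j\le k$. For measurable $G\subset\mathcal F$, let $\operatorname{rk}(G)$ be the largest depth of a pair of trees whose orthants at margin $s_j/8$ all meet $G$ in measure greater than $\alpha$. Put $\operatorname{rk}(G)=-1$ if $\mu(G)\le\alpha$. The rank is monotone in $G$, and $\operatorname{rk}(\mathcal F)=d_j-1$.

When $\mu(G)>\alpha$, define

$$b_j(G,x)=\inf\{b:\operatorname{rk}(G\cap\{f(x)\le b\})=\operatorname{rk}(G)\}\in[-1,1].$$

Then both sets

$$G^\pm(x)=G\cap\{f:\pm(f(x)-b_j(G,x))>s_j\}$$

have smaller rank than $G$. For $G^-(x)$ this follows from the definition of $b_j$. If $G^+(x)$ had full rank, we could join its tree and that of $G\cap\{f(x)\le b_j(G,x)+s_j/8\}$ under the root $x$, with threshold $b_j(G,x)+s_j/2$. This would exceed $\operatorname{rk}(G)$.

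*Step 2: runs at scale $j$.* Divide $\{1,\dots,n\}$ into consecutive blocks of length $\ell_j=\lceil\eta_jn/d_j\rceil$, the last possibly shorter. There are at most $d_j/\eta_j$ blocks. Mark one uniformly random time in each block, independently of everything else. Let $\mathcal H$ be generated by $\Pi$ and by the marks, for all $j$ and $k$.

An *instruction* assigns one of $-,0,+$ to each block, with at most $d_j$ non-zero entries. There are at most $(2e/\eta_j)^{d_j}$ instructions. Each one defines a *run*, as follows.

- The run starts with $G=\mathcal F$, and at time $i$ it predicts $b_j(G,z_i)$.
- At the end of a block with entry $\pm$ and marked time $i'$, it replaces $G$ by $G^\pm(z_{i'})$.
- It halts as soon as $\mu(G)\le\alpha$.

Call a time $i$ before halting a *mistake* if $|F(z_i)-b_j(G,z_i)|>s_j$. The *truthful* instruction gives a block the sign of this error if its marked time is a mistake, and $0$ otherwise. Under it $F$ stays in $G$, and each non-zero entry lowers the rank. So it has at most $d_j$ non-zero entries, as required.

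Condition on $\Pi$ and $\sigma$. The mistakes within a block are determined by the earlier marks. Given those marks, the entry of the block is non-zero with probability at least the number of its mistakes divided by $\ell_j$. Hence the truthful run satisfies

$$\mathbb E[\text{number of mistakes at scale }j]\le\ell_jd_j\le\eta_jn+d_j. \tag{17}$$

*Step 3: combining the scales.* Let $\iota$ be a choice of one instruction for each $j\le k$. The number $K$ of such choices satisfies $\log K\le C\Lambda_k$. For each $\iota$ and each integer $p\ge1$ we define a predictable vector.

At a time $i$ when none of the $k$ runs has halted, put $g_0=0$. For $j=1,\dots,k$, let $g_j$ be the point of $[g_{j-1}-2s_j,\,g_{j-1}+2s_j]$ nearest to the prediction of run $j$. The $i$-th entry of the vector is $g_k$.

Let $G_\iota$ be the final set of the first run to halt, with ties broken by the scale. It is empty if no run halts. After that halting time, the entries are the values at $z_i$ of the $p$-th element of $\Pi$ lying in $G_\iota$, or zero if there is no such element.

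Number these vectors so that $(\iota,p)$ has index at most $Kp$. Let $U_k$ be the index given by the truthful $\iota$ and by the $p$ which selects $F$, with $p=1$ if no run halts.

For each fixed $\iota$, the set $G_\iota$ depends only on $\sigma$ and the marks, and it has measure at most $\alpha$. Therefore

$$\mathbb Ep\le1+\sum_\iota\mathbb E|\{l:f_l\in G_\iota\}|\le1+K.$$

Thus $\mathbb E\log U_k\le\log(K(K+1))\le C\Lambda_k$.

The selected vector agrees with $y$ after the first halt. Before it we apply Lemma 3. If $|F(z_i)-g_{j-1}|\le2s_j$ and $|F(z_i)-g_j|>s_j$, then $i$ is a mistake at scale $j$, because projecting onto an interval containing $F(z_i)$ does not increase the error. By (17) and (11),

$$\mathbb E|y-a^{k,U_k}|^2\le ns_k^2+36\sum_{j\le k}s_j^2(\eta_jn+d_j)\le Cn4^{-k}+CJ^2.$$

Since $k$ is admissible, $J^2\le n4^{-k}$. This proves (12). □

*Proof of Theorem 5. Upper bound on the deviation.* We symmetrize as in [20]. Build a random binary tree from the root down. At each node, draw two independent points $z^+,z^-$ from the conditional law of the next observation, given the points chosen along the path to that node.

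Follow the tree with independent signs, setting $x_i=z_i^{\sigma_i}$ and $x_i'=z_i^{-\sigma_i}$. Then $(x_i)$ has the prescribed law. Given this whole sequence, $\frac1n\sum_i\delta_{x_i'}$ has mean $\bar P_n$. Moreover

$$\delta_{x_i}-\delta_{x_i'}=\sigma_i(\delta_{z_i^+}-\delta_{z_i^-}).$$

The bound follows from Jensen's inequality and Lemma 5, applied conditionally to the trees $z^+$ and $z^-$.

*Upper bound on the regret.* We use the usual backward induction. Put $\Psi(M)=\sup_{\rho\le\mu/\alpha}\int Mf\,d\rho$ and $\epsilon_i=2y_i-1$. Since $|p-y_i|=y_i-\epsilon_ip$ for $p\in[0,1]$, the quantile regret is at most

$$\Psi\Big(\sum_i\epsilon_i\delta_{x_i}\Big)-\sum_i\epsilon_ip_i.$$

Let $\Phi_i(M)$ be the supremum of $\mathbb E\,\Psi(M+\sum_j\sigma_j\delta_{z_j(\sigma)})$ over trees $z$ of depth $n-i$. With $M=\sum_{j<i}\epsilon_j\delta_{x_j}$, the learner plays

$$p_i=\tfrac12\big(\Phi_i(M+\delta_{x_i})-\Phi_i(M-\delta_{x_i})\big)\in[0,1].$$

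For either label,

$$\Phi_i(M+\epsilon_i\delta_{x_i})-\epsilon_ip_i=\tfrac12\big(\Phi_i(M+\delta_{x_i})+\Phi_i(M-\delta_{x_i})\big)\le\Phi_{i-1}(M).$$

Summing over $i$ bounds the regret by $\Phi_0(0)$. By Lemma 5 this is at most $C\sqrt{n(V^*_\alpha\wedge n)}$.

*Lower bounds.* We use the block argument of [7]. Let $d=(V^*_\alpha-1)\wedge n$. Take a tree of depth $d+1$ all of whose leaves have mass greater than $\alpha$. Call its root $z_0$, and keep the subtree reached by the label $0$.

Split the $n$ rounds into $d$ consecutive blocks of length at least $n/(2d)$, and let $S_j$ be the sum of the signs in block $j$. By (4), $\sum_j\mathbb E|S_j|\ge c\sqrt{nd}$.

Descend the subtree, giving the label $\mathbf 1\{S_j>0\}$ to the $j$-th node $z_j$. The leaf reached is a set of measure greater than $\alpha$ on which $f(z_0)=0$ and $f(z_j)=\mathbf 1\{S_j>0\}$ for all $j$. Both labels of $z_j$ are compatible with $f(z_0)=0$, so $z_j\ne z_0$.

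For (a), in block $j$ put $x_i=z_j$ if $\sigma_i=1$, and $x_i=z_0$ otherwise. The conditional law of $x_i$ is uniform on these two points. On the leaf,

$$n(P_n-\bar P_n)f=\frac12\sum_j\max(S_j,0).$$

Hence $\mathbb E\,q_\alpha(P_n-\bar P_n)\ge c\sqrt{d/n}$.

For (b), in block $j$ put $x_i=z_j$ and $y_i=(1+\sigma_i)/2$. Every learner has expected loss $n/2$, while each function in the leaf makes $\frac n2-\frac12\sum_j|S_j|$ mistakes. The expected regret is therefore at least $c\sqrt{nd}$. □
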